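# Robust Linear Regression on Every Design via Guarded Tightening of Residual Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known polynomial-time methods that correct a constant fraction of adversarially placed outliers require a well-behaved regression matrix. We show that this requirement disappears once each outlier carries a small random perturbation relative to its size. Our algorithm applies to every $m\times n$ matrix of full column rank, and the outliers may have arbitrary positions, signs and scales. With constant probability, it discards $O(n+k)$ rows when there are $k$ outliers and leaves a total error at the level of the inlier noise. In particular, for every matrix in general position, $O(n)$ observations suffice to correct a constant fraction of outliers exactly. The price of an outlier is its Fisher information for scale, and we prove that no procedure, efficient or not, can charge less than a constant multiple of it. With Gaussian inlier noise, the squared prediction error on the retained rows is $O(\sigma^2(n+k))$ up to a logarithmic factor.**

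***Index Terms*—Robust linear regression, outlier support identification, leverage points, smoothed analysis, Fisher information.**

## I. Introduction

We wish to estimate $x\in\mathbb R^n$ from

$$y=Ax+\mu,\qquad \mu=\eta+e. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$ is a known matrix of full column rank, $\eta$ is dense inlier noise, and $e$ is a sparse vector of outliers with support $\boldsymbol E$.

Liu, Cosman and Rao [1] stress that in regression the matrix cannot be chosen. Their algorithm AROSI alternates an $\ell_1$ fit with the removal of rows whose residual exceeds a threshold $\alpha$. Its guarantees are expressed through $\boldsymbol m(A)$, the largest number of outliers that the $\ell_1$ estimator always corrects [2]. Under conditions on the magnitudes, they reach $1.5\,\boldsymbol m(A)$ outliers.

The data may permit far more. Let $d(A)$ be the least number of rows whose deletion destroys full column rank. Without inlier noise, fewer than $d(A)/2$ outliers leave $x$ identifiable. If $A$ is in *general position*, meaning that any $n$ rows are independent, then $d(A)=m-n+1$. Yet for $A=(m,1,\dots,1)^T$ we have $d(A)=m$ and $\boldsymbol m(A)=0$. Every $\ell_1$ fit that includes the first row interpolates it, so one outlier there defeats AROSI for every $\alpha$.

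We ask whether an efficient method can correct a number of outliers proportional to $d(A)$, however ill-conditioned $A$ is. Some restriction on the outliers is to be expected, since it is NP-hard to satisfy even 1% of a linear system of which 99% can be satisfied [3]. We use two assumptions:

1. The value of an outlier cannot be predicted to high *relative* accuracy.
2. The outliers form at most a small constant fraction of the rows.

The basic example is a smoothed model in the sense of [4]. An adversary chooses $A$, $x$ and a sparse vector $\bar e$, and then

$$e_j=\bar e_j(1+\kappa g_j),\qquad g_j\ \text{i.i.d. }\mathcal N(0,1), \tag{2}$$

with $0<\kappa\le1$ fixed. These outliers may all have the same sign, sit on leverage points, and approximately support a false model.

Earlier guarantees fall into three groups.

- **Conditions on the matrix.** Constant fractions of outliers are tolerated under restricted isometry, subset strong convexity or moment conditions [5]–[8]. Symmetric errors allow a fraction tending to one, provided the column space is well spread [9] or the covariates are sub-Gaussian [10].
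- **Random positions.** General covariates are allowed in [11], [12], but the corrupted rows are chosen at random. Exact recovery in [11] uses $\tilde O(n^3)$ observations. Random supports play the same role for sparse regression in [13].
- **Arbitrary matrices and positions.** Random sampling [14] handles $O((m/n)\log m)$ outliers in polynomial time. Robust subspace recovery [15], even with smoothed data [16], handles $O(m/n)$ when the subspace is a hyperplane. These fractions vanish as $n$ grows with $m$ polynomial in $n$.

To our knowledge, the algorithm below is the first noise-stable polynomial-time method to handle a constant fraction of adversarially placed outliers on arbitrary matrices. It needs only $m=O(n)$ observations.

Several of its ingredients are borrowed. Residual thresholding followed by reprojection is the scheme of [1]. The matrix barrier is that of Batson, Spielman and Srivastava [17]. The energy relation is classical for recursive least squares [18], and our integration by parts follows the proof of the van Trees inequality [19]. Randomization is used to limit overfitting in [20] and to remove outliers in [21]. The new step is to give rejected rows a negative weight and to show that this pays for the outliers that escape detection.

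Section II describes the algorithm and Section III states its guarantees. Section IV discusses optimality and limitations, and Section V concludes. The proofs are in the Appendices.

*Notation:* The $i$th row of $A$ is $a_i^T$. For an index set $\boldsymbol S$, $A_{\boldsymbol S}$ and $\mu_{\boldsymbol S}$ are the restrictions to $\boldsymbol S$. The symbols $\prec,\preceq$ refer to the positive semidefinite order. We write $\mathbb E[X;\mathcal A]$ for $\mathbb E[X\,I(\mathcal A)]$. The letter $C$ denotes an absolute constant that may change between occurrences, while $C_0,C_1,\dots$ are fixed absolute constants.

## II. Guarded Tightening of Residual Thresholds

The algorithm, called GT, has three parameters: a final threshold $\alpha>0$, a number $B\ge\alpha$ with $\mathbb E\|\mu\|_2^2\le B^2$, and an integer rejection budget $q\ge n$. Put

$$K=10^8,\qquad L=\lceil\log_K(B/\alpha)\rceil,\qquad t_\ell=\alpha K^{L-\ell}\quad(0\le\ell\le L).$$

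Each row has its own level $\ell_i$, initially zero. A row is *live* if it has not been rejected and $\ell_i<L$. Its next test uses the threshold $t_{\ell_i+1}$, and we write $b_i=a_i/t_{\ell_i+1}$.

A row with normalized residual $\rho$ passes its test with probability

$$f(\rho)=\big((1-s^4)_+\big)^4,\qquad s=(|\rho|-1)_+ .$$

The function $f$ is continuously differentiable, equals 1 on $[-1,1]$, and vanishes outside $(-2,2)$. For $0\le s\le1$ we have $|f'|=16s^3(1-s^4)^3$ and $1-f\ge s^4$. Hence

$$|f'|^4\le16^4\min\{f^3,(1-f)^3\}. \tag{3}$$

Accepted tests are accumulated in a matrix $P$ and rejected tests in a matrix $N$. Define

$$\Phi(v,N,P)=\operatorname{tr}\big[P(vP-N)^{-1}\big]$$

if $N\prec vP$, and $\Phi=\infty$ otherwise. Let $v_r=(1+r/q)/4$. After $r$ rejections, a live row $i$ is *safe* if

$$\Phi(v_{r+1},\,N+b_ib_i^T,\,P)\le4n. \tag{4}$$

**TABLE I: GUARDED TIGHTENING (GT)**

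> **Input:** $y,A,\alpha,B,q$
>
> **Initialization:** $\ell_i=0$ for all $i$, $r=0$, $P=A^TA/t_0^2$, $N=0$, $\tilde x=(A^TA)^{-1}A^Ty$
>
> **While** $r<q$ and some live row is safe **do**
>
> Step 1 (select): Among the safe live rows of lowest level, take the first, say $i$. Set $t=t_{\ell_i+1}$, $b=a_i/t$ and $\rho=(y_i-a_i^T\tilde x)/t$.
>
> Step 2 (test): With probability $f(\rho)$, *accept*: set $P:=P+bb^T$, then $\tilde x:=\tilde x+\rho\,(P-N)^{-1}b$ and $\ell_i:=\ell_i+1$. Otherwise *reject* row $i$: set $N:=N+bb^T$ and $r:=r+1$.
>
> **End While**
>
> **Output:** $\boldsymbol S=\{i:\ell_i=L\}$

The following heuristic explains the role of $N$. An outlier can survive down to a threshold $t\ll|e_j|$ by luck, with probability of order $t/|e_j|$. Its weighted energy is then $e_j^2/t^2$, so under plain reweighting the expected energy could diverge. However, whenever the fit lies close to an outlier, a rejection is much more likely than an acceptance. Subtracting $bb^T$ at each rejection removes more error energy than the lucky acceptances add. Condition (4) ensures that this subtraction is always affordable.

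*Reprojection Step:* The final estimate $\hat x$ is a least squares fit on the rows in $\boldsymbol S$. Thus $A_{\boldsymbol S}(\hat x-x)$ is the orthogonal projection of $\mu_{\boldsymbol S}$ onto the column space of $A_{\boldsymbol S}$, and

$$\|A_{\boldsymbol S}(\hat x-x)\|_2\le\|\mu_{\boldsymbol S}\|_2. \tag{5}$$

*Complexity:* By the Sherman–Morrison formula, (4) can be checked for all rows in $O(mn^2)$ arithmetic operations. The total is $O(m^2n^2(L+1))$ operations, whatever the conditioning of $A$.

## III. Theoretical Analysis

Throughout, $A$ and $x$ are fixed. Probabilities refer to $\mu$ and to the independent coin flips of GT. We establish:

1) termination, with few rows left undecided (Theorem 1);
2) a bound on the discarded rows and the remaining error, for every matrix (Theorem 2);
3) exact recovery from a constant fraction of outliers (Theorem 3);
4) error bounds under arbitrary and Gaussian inlier noise (Theorems 4 and 5).

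### A. Convergence Property

Write $M=P-N$. For a test, let $\lambda=b^TM^{-1}b$, evaluated before the update. Set $C_0=9K^2$.

**Theorem 1:** GT stops after at most $mL$ tests. At all times $M\succeq P/2$, and every test has $\lambda\le1$. While $r<q$, at most $8K^2q$ live rows are unsafe. In particular, if GT stops with $r<q$, then $|\boldsymbol S^c|\le C_0q$.

The proof is in Appendix A.

### B. Outlier Support Identification

**Definition 1:** Suppose that, given all the other errors, $\mu_i$ almost surely has a locally absolutely continuous density $p_i$. Its *scale information* is

$$J_i=\mathbb E\big[(\mu_i\,p_i'(\mu_i)/p_i(\mu_i))^2\big].$$

Otherwise set $J_i=\infty$. The *cost* of the error vector is

$$\Gamma=1+\sum_{i=1}^m\min\Big\{\frac{\mathbb E\mu_i^2}{\alpha^2},\ 1+J_i\Big\}. \tag{6}$$

Rescaling $\mu_i$ does not change $J_i$. An independent $\mathcal N(\theta,s^2)$ error has $J_i=3+\theta^2/s^2$, so model (2) gives $J_j=3+\kappa^{-2}$. The outliers in experimental setup A of [1] have $J_j<12$, conditionally on their positions and mixture components. The cost (6) resembles an $\ell_0$-regularized objective: small errors pay their energy, and large errors pay a fixed price.

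**Theorem 2 (Main result):** For every $A$ of full column rank and every random error vector with $\mathbb E\|\mu\|_2^2\le B^2$, the output of GT satisfies

a) $\mathbb E\|\mu_{\boldsymbol S}\|_2^2\le C\alpha^2\Gamma$;

b) $\Pr(|\boldsymbol S^c|>C_0q)\le C\Gamma/q$.

Part a) concerns the true errors on the retained rows, so it also rules out outliers that are masked by the fit. The errors need not be independent, centered or symmetric. Taking $q$ to be a large multiple of $n+\Gamma$ shows that an outlier costs only $O(1+J_j)$ deleted rows, regardless of its size and leverage.

The proof rests on two lemmas. A *path* is a sequence of accept and reject outcomes. It determines the tested rows, the levels and the matrices $P,N$, because Step 1 selects a row without looking at $y$. Along a fixed path, $z=\tilde x-x$ is a linear function of $\mu$. For a test of row $i$ with threshold $t$, put

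$$\varepsilon=\mu_i/t,\qquad u=b^Tz,\qquad\text{so that}\quad \rho=\varepsilon-u.$$

Also define

$$D=z^TMz,\qquad w_i=\sum_{\ell\le\ell_i}t_\ell^{-2}\le 2t_{\ell_i}^{-2},\qquad W(\mu)=\sum_iw_i\mu_i^2 .$$

**Lemma 1:** Fix any path. For every $\mu\in\mathbb R^m$ and at every time,

$$D+\frac12\sum_{\text{accepted}}\rho^2+\sum_{\text{rejected}}u^2\le W(\mu), \tag{7}$$

where the sums run over the tests made so far.

For a row $j$, let $H_j$ be the expected sum of $\varepsilon^2$ over its accepted tests. Let $G_j$ be the expected value of $u^2$ at its rejection, counting zero if it is never rejected.

**Lemma 2:** For every row $j$,

$$H_j\le\tfrac12G_j+3000(1+J_j)+\mathbb E\mu_j^2/t_0^2. \tag{8}$$

Lemma 1 bounds the rejected energy by the accepted energy. Lemma 2 bounds the accepted energy by half the rejected energy, plus the cost. Together they bound both. The proofs of the lemmas and of Theorem 2 are in Appendices B–D.

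### C. Only Outliers Present

From now on the support $\boldsymbol E$ is fixed but unknown, and

$$\Gamma_{\boldsymbol E}=1+\sum_{j\in\boldsymbol E}(1+J_j).$$

**Theorem 3:** Let $\eta=0$. Suppose that $\min_{j\in\boldsymbol E}|e_j|\ge\tau$ with probability at least $1-\delta$, and set $\alpha=\tau/\sqrt m$.

a) If $d(A)>C_0n$, then GT with $q=\lfloor(d(A)-1)/C_0\rfloor$ gives $\hat x=x$ with probability at least $1-\delta-C\Gamma_{\boldsymbol E}/d(A)$.

b) There is a constant $C_1$ with the following property. Let $A$ be in general position, let the $e_j$ be independent, and suppose that $m\ge C_1\max\{n,\Gamma_{\boldsymbol E}\}$. Split the rows evenly into $Q=\lfloor m/(C_1n)\rfloor$ groups, apply a) to each group, and keep the estimate with the fewest nonzero residuals on all rows. This estimate equals $x$ with probability at least $1-\delta-2^{-Q}$.

*Remark 1:* In model (2), part a) corrects $\Omega(\kappa^2d(A))$ outliers. For fixed $\kappa$ this is a constant fraction of the unique decoding radius, even when $\boldsymbol m(A)=0$. The parameter $\tau$ affects only the running time, through $\log(B/\tau)$.

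### D. Both Dense Noise and Sparse Outliers Present

**Theorem 4:** There is a constant $C_2$ with the following property. Let $\eta$ be any fixed vector with $\|\eta\|_2\le\sigma\sqrt m$. Let $e$ have $k$ outliers of the form (2), with $|\bar e_j|\ge|\eta_j|$ on $\boldsymbol E$. If $q\ge C_2(n+k/\kappa^2)$ and $\alpha=C_2\sigma\sqrt{m/q}$, then with probability at least $0.99$,

$$|\boldsymbol S^c|\le C_0q,\qquad \|A_{\boldsymbol S}(\hat x-x)\|_2\le C_2\sigma\sqrt m .$$

*Remark 2:* With $\sigma\sqrt m=\|\eta\|_2$, this gives $\|\hat x-x\|_2\le C_2\|\eta\|_2/\sigma_{\min}(A_{\boldsymbol S})$, a bound of the same form as [1, Theorem 6e]. That theorem requires $k\le\boldsymbol m(A)$, and both its threshold and its smallest outlier must be at least of order $m\sigma$. Here, when $q$ is proportional to $m$, the threshold is a constant multiple of $\sigma$, as in the experiments of [1].

For random inlier noise, the squared error scales with $n+k$ rather than $m$.

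**Theorem 5:** There is a constant $C_3$ with the following property. Let the errors outside $\boldsymbol E$ be i.i.d. $\mathcal N(0,\sigma^2)$, and put

$$\Lambda=1+\log\Big(\frac mq\big(1+\log\tfrac B\sigma\big)\Big).$$

If $C_3(n+\Gamma_{\boldsymbol E})\le q\le m$ and $\sigma\le\alpha=C_3\sigma\sqrt\Lambda\le B$, then with probability at least $0.99$,

$$|\boldsymbol S^c|\le C_0q,\qquad \|A_{\boldsymbol S}(\hat x-x)\|_2^2\le C_3^2\,\sigma^2q\Lambda .$$

*Remark 3:* An oracle that knows $\boldsymbol E$ has expected squared prediction error $\sigma^2n$ on the inliers, when these have full rank. For bounded $J_j$, Theorem 5 gives $O(\sigma^2(n+k)\Lambda)$ on all but $O(n+k)$ rows.

Theorems 3 and 4 are proved in Appendix E, and Theorem 5 in Appendix F.

## IV. Optimality and Limitations

The linear dependence on $J_i$ cannot be improved, even with unlimited computation.

**Proposition 1:** Let $\psi\ge0$ satisfy $\psi(J)/J\to0$ as $J\to\infty$. No procedure satisfies both parts of Theorem 2, for any constants, with $1+J_i$ replaced by $\psi(J_i)$ in (6).

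The proof is in Appendix G. The allowance of order $n$ in the number of discarded rows accounts for rows of leverage one, whose errors leave no trace in the residuals.

The results have three limitations. First, the constants are very large and have not been optimized. The theorems are asymptotic statements, and we report no experiments. Second, ratios $m/n$ close to one are not covered. Third, when $m/n$ and the outlier fraction are both fixed, our bound on the failure probability is a small constant and does not tend to zero.

## V. Conclusion

When outlier values are slightly random relative to their size, the $\ell_1$ breakdown point of the matrix no longer limits efficient regression. On every matrix, such outliers can be removed at a constant cost in rows per outlier, plus $O(n)$ rows in total. This yields exact recovery from a constant fraction of outliers with linearly many observations, and stable recovery under dense noise. Whether the same is possible for every ratio $m/n>1$ remains open.

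## Appendices

### A. Proof of Theorem 1

Each test raises the level of a row or rejects it, so there are at most $mL$ tests.

We claim that $\Phi(v_r,N,P)\le4n$ at all times. Initially it equals $4n$, and a rejection preserves the bound by (4). We have $\Phi=\sum_{h}(v_r-\gamma_h)^{-1}$, where the $\gamma_h$ are the eigenvalues of $P^{-1}N$. An acceptance increases $P$, so by the min-max principle it does not increase any $\gamma_h$. This proves the claim.

Since $v_r\le1/2$, we get $M\succeq P/2$. A tested row satisfies $N+bb^T\prec P/2$. Hence $bb^T\prec M$, that is, $\lambda<1$.

To count unsafe rows, change coordinates so that $P=I$. Let $X=(v_{r+1}I-N)^{-1}$. Since $v_{r+1}-v_r=1/(4q)$,

$$\operatorname{tr}X+\frac{\operatorname{tr}X^2}{4q}\le\Phi(v_r,N,P)\le4n. \tag{9}$$

Define

$$U(b)=\frac{4q\,b^TX^2b}{\operatorname{tr}X^2}+b^TXb .$$

If $U(b)<1$, then $b^TXb<1$, so $N+bb^T\prec v_{r+1}I$. The Sherman–Morrison formula and (9) then give

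$$\Phi(v_{r+1},N+bb^T,P)=\operatorname{tr}X+\frac{b^TX^2b}{1-b^TXb}\le4n .$$

Thus every unsafe live row has $U(b_i)\ge1$.

Because $P=\sum_iw_ia_ia_i^T$, we have $\sum_{i\text{ live}}b_ib_i^T\preceq K^2P$. Therefore

$$\sum_{i\text{ live}}U(b_i)\le K^2(4q+4n)\le8K^2q .$$

If GT stops with $r<q$, each row outside $\boldsymbol S$ is rejected or unsafe. So $|\boldsymbol S^c|\le q+8K^2q\le C_0q$. ∎

### B. Proof of Lemma 1

Initially $Az$ is an orthogonal projection of $\mu$, so $D\le\|\mu\|_2^2/t_0^2=W(\mu)$.

A rejection leaves $z$ and $W$ unchanged and lowers $D$ by $u^2$.

An acceptance raises $W$ by $\varepsilon^2$. It gives $M'=M+bb^T$ and $z'=z+\rho M'^{-1}b$. Since $b^TM'^{-1}b=\lambda/(1+\lambda)$,

$$D'=D+u^2+2\rho u+\frac{\lambda\rho^2}{1+\lambda}=D+\varepsilon^2-\frac{\rho^2}{1+\lambda}. \tag{10}$$

Summing over the tests and using $\lambda\le1$ proves (7). The argument is purely algebraic, so it also applies to vectors $\mu$ under which the path has probability zero. ∎

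### C. Proof of Lemma 2

Assume $J_j<\infty$, and write $g=\mu_j$, $p=p_j$ and $\varepsilon_\ell=g/t_\ell$.

The paths form a finite binary tree that does not depend on $y$. Fix the other errors. At a node $\nu$ of the tree, the normalized residual $\rho_\nu(g)$ is affine in $g$. Its slope $\beta_\nu$ is the value of $\rho$ when $\mu$ is the $j$th unit vector. The probability $\pi_\nu(g)$ of reaching $\nu$ is a product of factors $f(\rho)$ and $1-f(\rho)$, so it is continuously differentiable.

Let $\mathcal A_\ell$ be the event that row $j$ is accepted at threshold $t_\ell$. Let $\mathcal N_\ell\supseteq\mathcal A_\ell$ be the event that it is tested at $t_\ell$ with $|\rho|\le30$. Let $\mathcal A_0=\mathcal N_0$ be the sure event. Put

$$Z_\ell=\mathbb E[\varepsilon_\ell^2;\mathcal N_\ell],\qquad Z=\sum_{\ell=1}^LZ_\ell<\infty .$$

*Phase $h$* consists of the tests of other rows made after row $j$ reaches level $h$ and before row $j$ is tested again or GT stops.

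*a) Slopes.* Apply Lemma 1 to the $j$th unit vector, for which $W=w_j$. A test of another row has $\varepsilon=0$, so it contributes at least $\beta_\nu^2/2$ to (7) under either outcome. Hence, along every path,

$$\sum_{\nu\text{ in phase }h}\beta_\nu^2\le2w_j\le4/t_h^2. \tag{11}$$

At a test of row $j$ with threshold $t_\ell$ we have $\beta_\nu=1/t_\ell-u$, where

$$u^2\le\lambda D\le w_j\le2/(Kt_\ell)^2 .$$

Therefore

$$\tfrac12\le t_\ell\beta_\nu\le\tfrac32. \tag{12}$$

*b) Scores.* Define the score of the test at $\nu$ by

$$X_\nu=\begin{cases}\beta_\nu f'(\rho_\nu)/f(\rho_\nu),&\text{on acceptance},\\ -\beta_\nu f'(\rho_\nu)/(1-f(\rho_\nu)),&\text{on rejection}.\end{cases}$$

Given $\mu$ and the past, $X_\nu$ has mean zero. By (3), its fourth moment is at most $2(16\beta_\nu)^4\le(20\beta_\nu)^4$.

Suppose that $\mathbb EX=0$ and $\mathbb EX^4\le c^4$. Then

$$\mathbb E(s+X)^2\le s^2+c^2,\qquad \mathbb E(s+X)^4\le s^4+8s^2c^2+3c^4 .$$

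So $\Xi(s,\omega)=s^4+8s^2\omega+4\omega^2$ satisfies $\mathbb E\,\Xi(s+X,\omega-c^2)\le\Xi(s,\omega)$ whenever $\omega\ge c^2$.

Iterate this through phase $h$ with $c=20|\beta_\nu|$, starting from $s=0$ and $\omega=1600/t_h^2$. By (11), $\omega$ stays nonnegative. Thus, given $\mu$ and $\mathcal A_h$, the total score of phase $h$ has fourth moment at most $4\cdot1600^2/t_h^4\le(57/t_h)^4$.

For $h\ge1$, consider also the score of the test of row $j$ at $t_h$, multiplied by $I(\mathcal A_h)$. By (3) and (12), its fourth moment given $\mu$ is at most $(24/t_h)^4\Pr(\mathcal N_h\mid\mu)$.

Let $Y_h$ be the sum of these two contributions, with $Y_h=0$ outside $\mathcal A_h$. Minkowski's inequality gives

$$\mathbb E[Y_h^4\mid\mu]\le(81/t_h)^4\Pr(\mathcal N_h\mid\mu). \tag{13}$$

When row $j$ is tested at threshold $t_\ell$ at a node $\nu$, we have $\pi_\nu'/\pi_\nu=\sum_{h<\ell}Y_h$.

*c) Integration by parts.* Let $c_f=\int_0^\infty f\le2$, and define

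$$\phi(\rho)=f(\rho)-\frac{c_f}{30}I(|\rho|\le30),\qquad\Psi(\rho)=\int_0^\rho\phi .$$

The function $\Psi$ is Lipschitz, vanishes outside $[-30,30]$, and satisfies $|\Psi|\le2$. For a node $\nu$ that tests row $j$ at $t_\ell$,

$$\int g^2p\,\pi_\nu\,\phi(\rho_\nu)\,dg=-\frac1{\beta_\nu}\int(g^2p\,\pi_\nu)'\,\Psi(\rho_\nu)\,dg .$$

Put $\zeta=2+gp'/p$, so that $\mathbb E\zeta^2\le8+2J_j$. Where $p\pi_\nu>0$,

$$(g^2p\,\pi_\nu)'=p\,\pi_\nu\big(g\zeta+g^2\pi_\nu'/\pi_\nu\big).$$

Elsewhere this derivative vanishes almost everywhere, because the function is nonnegative and equals zero there.

Divide by $t_\ell^2$, use (12), sum over these nodes, and average over the other errors. The result is

$$\mathbb E[\varepsilon_\ell^2;\mathcal A_\ell]\le\frac{Z_\ell}{15}+4\,\mathbb E\big[|\varepsilon_\ell\zeta|;\mathcal N_\ell\big]+\frac4{t_\ell}\sum_{h<\ell}\mathbb E\big[g^2|Y_h|;\mathcal N_\ell\big]. \tag{14}$$

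*d) Summation over levels.* The left sides of (14) sum to $H_j$.

The numbers $|\varepsilon_\ell|$ grow geometrically, so

$$\sum_{\ell\ge1}|\varepsilon_\ell|I(\mathcal N_\ell)\le2\Big(\sum_{\ell\ge1}\varepsilon_\ell^2I(\mathcal N_\ell)\Big)^{1/2}.$$

By Cauchy–Schwarz, the middle terms of (14) therefore sum to at most

$$8\sqrt{Z\,\mathbb E\zeta^2}\le Z/15+240\,\mathbb E\zeta^2 .$$

For the last terms, Hölder's inequality and (13) give

$$\frac1{t_\ell}\mathbb E\big[g^2|Y_h|;\mathcal N_\ell\big]\le\frac1{t_\ell}\big(\mathbb E[g^2Y_h^4]\big)^{1/4}\big(t_\ell^2Z_\ell\big)^{3/4}\le81\,K^{-(\ell-h)/2}Z_h^{1/4}Z_\ell^{3/4}.$$

Since $Z_h^{1/4}Z_\ell^{3/4}\le(Z_h+3Z_\ell)/4$, the last terms of (14) sum to at most

$$\frac{324(Z+Z_0)}{\sqrt K-1}\le\frac{Z+Z_0}{15}.$$

Altogether,

$$H_j\le Z/5+240\,\mathbb E\zeta^2+Z_0/15. \tag{15}$$

Row $j$ is rejected at most once. At a rejection with $|\rho|\le30$ we have $\varepsilon^2=(u+\rho)^2\le2u^2+1800$. Hence $Z\le H_j+2G_j+1800$. Substituting this into (15) and rearranging gives

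$$H_j\le\tfrac12G_j+450+300(8+2J_j)+Z_0 .$$

Since $Z_0=\mathbb E\mu_j^2/t_0^2$, this implies (8). ∎

### D. Proof of Theorem 2

Call a row *small* if the first term attains the minimum in (6), and *large* otherwise. Let $W=W(\mu)$ be evaluated at termination. It is integrable, because $W\le2\|\mu\|_2^2/\alpha^2$.

We have $\mathbb EW=\mathbb E\|\mu\|_2^2/t_0^2+\sum_jH_j$, and the first term is at most 1. For a small row, $H_j\le2\,\mathbb E\mu_j^2/\alpha^2$. For a large row we use Lemma 2. Lemma 1 gives $\sum_jG_j\le\mathbb EW$. Therefore

$$\mathbb EW\le\tfrac12\mathbb EW+3000\,\Gamma,\qquad\text{so}\quad\mathbb EW\le6000\,\Gamma .$$

Rows in $\boldsymbol S$ have $w_i\ge\alpha^{-2}$, which proves a).

A rejection requires $|\rho|>1$, and hence $1\le2\varepsilon^2+2u^2$. Each row is rejected at most once, so by Lemma 1,

$$r\le\#\{\text{large rows}\}+2\sum_{i\text{ small}}\mu_i^2/\alpha^2+2W .$$

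Thus $\mathbb Er\le C\Gamma$. Markov's inequality and Theorem 1 prove b). ∎

### E. Proofs of Theorems 3 and 4

*Theorem 3a).* Here $\Gamma\le\Gamma_{\boldsymbol E}$, $q\ge n$ and $C_0q<d(A)\le2C_0q$. Let $\mathcal F$ be the event that $|\boldsymbol S^c|>C_0q$ or $\|\mu_{\boldsymbol S}\|_2\ge\tau$. By Theorem 2,

$$\Pr(\mathcal F)\le C\Gamma/q+C\Gamma/m\le C\Gamma_{\boldsymbol E}/d(A).$$

If $\mathcal F$ does not occur and all outliers have magnitude at least $\tau$, then $\boldsymbol S$ contains no outlier and $A_{\boldsymbol S}$ has full column rank. Hence $\hat x=x$.

*Theorem 3b).* For large $C_1$, the matrix $A'$ of each group has $d(A')\ge m/(2Q)>C_0n$. The values of $\Gamma_{\boldsymbol E}$ for the groups sum to at most $Q+\Gamma_{\boldsymbol E}\le2m/C_1$. The events $\mathcal F$ for different groups are independent. By the arithmetic-geometric mean inequality, they all occur with probability at most $(C/C_1)^Q\le2^{-Q}$.

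So, except with probability $\delta+2^{-Q}$, some group returns $x$. This vector has at most $|\boldsymbol E|$ nonzero residuals. Every other vector has at least $m-n+1-|\boldsymbol E|>|\boldsymbol E|$.

*Theorem 4.* For $j\in\boldsymbol E$,

$$J_j=3+\frac{(\bar e_j+\eta_j)^2}{\kappa^2\bar e_j^2}\le3+\frac4{\kappa^2}.$$

Hence $\Gamma\le1+q/C_2^2+8k/\kappa^2\le9q/C_2$. By Theorem 2, except with probability $C/C_2$, we have $|\boldsymbol S^c|\le C_0q$ and $\|\mu_{\boldsymbol S}\|_2^2\le\alpha^2q=C_2^2\sigma^2m$. Take $C_2$ large and apply (5). ∎

### F. Proof of Theorem 5

In this proof, $e$ and $\eta$ denote the parts of $\mu$ on and off $\boldsymbol E$. Along a fixed path, linearity gives $u=u_e+u_\eta$. For each complete path, let $R$ be the positive semidefinite matrix such that $\mu^TR\mu=\sum_{\text{tests}}u^2$ for all $\mu$.

*a) Norm of $R$.* On accepted tests use $u^2\le2\varepsilon^2+2\rho^2$. Lemma 1 then gives $\mu^TR\mu\le6W(\mu)$. Hence $\|R\|\le12/\alpha^2$.

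*b) Trace of $R$.* We first show that, for each $\ell\ge1$,

$$\sum_{\text{tests at }t_\ell}\lambda\le10K^2q. \tag{16}$$

Consider the first test at $t_\ell$, and let $P_*$ be the value of $P$ at that time. By the selection rule, all live rows of level below $\ell-1$ are then unsafe. There are at most $8K^2q$ of them, and each later contributes at most 1. The other rows tested at $t_\ell$ are already at level $\ell-1$, so they satisfy $\sum bb^T\preceq K^2P_*$. From then on $M\succeq P_*/2$, so they contribute at most $2K^2n$. This proves (16).

Now run the path on the $j$th unit vector. Let $D_{0,j}$ be the initial value of $D$, and set

$$\theta_j=\sqrt{D_{0,j}}+\sum_{\text{tests of row }j}\sqrt\lambda/t .$$

At an acceptance, $M'z'=Mz+\varepsilon b$, which gives $\sqrt{D'}\le\sqrt D+|\varepsilon|\sqrt\lambda$. Rejections do not increase $D$. Therefore $\sqrt D\le\theta_j$ throughout, and $D_{0,j}$ together with all increases of $D$ totals at most $2\theta_j^2$.

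A test of another row lowers $D$ by at least $u^2/2$, so these tests contribute at most $4\theta_j^2$ to $R_{jj}$. A test of row $j$ has $u^2\le\lambda w_j\le\lambda/t^2$, so these tests contribute at most $\theta_j^2$. Thus $R_{jj}\le5\theta_j^2$.

Finally, $\sum_jD_{0,j}=n/t_0^2$. Minkowski's inequality over the levels and (16) give $\sum_j\theta_j^2\le40K^2q/\alpha^2$. Hence $\operatorname{tr}R\le Cq/\alpha^2$.

*c) Maximum over paths.* A complete path is determined by its rejected (row, level) pairs, of which there are at most $q$. Since $L\le1+\log(B/\sigma)$, there are at most $\exp(q\Lambda)$ complete paths.

If $R\succeq0$ and $\|R\|\le\omega$, the Gaussian moment generating function gives

$$\mathbb E\exp\Big(\frac{\eta^TR\eta}{4\sigma^2\omega}\Big)\le\exp\Big(\frac{\operatorname{tr}R}{2\omega}\Big).$$

Summing over the paths and applying Jensen's inequality, we obtain

$$V:=\mathbb E\sum_{\text{tests}}u_\eta^2\le\mathbb E\max_{\text{paths}}\eta^TR\eta\le C\sigma^2q\Lambda/\alpha^2=Cq/C_3^2 .$$

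Let $\Pi$ be the orthogonal projection onto the column space of $A_{\boldsymbol S}$. It is determined by the path, has norm at most 1, and has trace at most $n$. The same argument gives $\mathbb E\|\Pi\eta_{\boldsymbol S}\|_2^2\le C\sigma^2q\Lambda$.

*d) Conclusion.* Use $u^2\le\frac32u_e^2+3u_\eta^2$ and apply Lemma 1 to the vector $e$. This gives

$$\sum_{j\in\boldsymbol E}G_j\le\tfrac32\mathbb EW(e)+3V .$$

Summing (8) over $\boldsymbol E$ yields $\mathbb EW(e)\le\frac34\mathbb EW(e)+\frac32V+3000\,\Gamma_{\boldsymbol E}$. Hence $\mathbb EW(e)\le Cq/C_3$.

A rejected inlier has $|\eta_i|>\alpha/2$ or $|u|>1/2$. Since $\Lambda\ge1+\log(m/q)$, for large $C_3$ we get

$$\mathbb Er\le|\boldsymbol E|+2m\exp\Big(-\frac{\alpha^2}{8\sigma^2}\Big)+8\,\mathbb EW(e)+8V\le Cq/C_3 .$$

Moreover,

$$\mathbb E\|A_{\boldsymbol S}(\hat x-x)\|_2^2\le2\alpha^2\,\mathbb EW(e)+2\,\mathbb E\|\Pi\eta_{\boldsymbol S}\|_2^2\le C\alpha^2q/C_3 .$$

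For large $C_3$, Markov's inequality and Theorem 1 finish the proof. ∎

### G. Proof of Proposition 1

Suppose such a procedure exists, and let the integer $C\ge1$ bound all of its constants. Let $A$ consist of $n$ blocks of $s=2C$ rows, where each row of block $h$ is the $h$th unit vector. Set

$$m=ns,\qquad q=n,\qquad\sigma^2=\frac1{40Cn},\qquad\alpha^2=16C^2\sigma^2 .$$

In instance $h$, let $x$ be minus the $h$th unit vector. Let $\mu_i=I(i\in\text{block }h)+\sigma g_i$, with i.i.d. standard Gaussian $g_i$. Every instance gives $y=\sigma g$, and the same $B$ serves for all of them. So the law of $\boldsymbol S$ does not depend on $h$.

For large $n$, the modified cost satisfies

$$\Gamma\le1+\frac m{16C^2}+s\,\psi(3+40Cn)\le\frac m{8C^2}.$$

Part b) then gives $\Pr(|\boldsymbol S^c|>m/2)\le1/4$, so $\mathbb E|\boldsymbol S|\ge3m/8$. Some block $h$ therefore contains at least $3s/8$ retained rows in expectation.

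In instance $h$, the inequality $(1+\sigma g_i)^2\ge\frac12-\sigma^2g_i^2$ gives

$$\mathbb E\|\mu_{\boldsymbol S}\|_2^2\ge3s/16-s\sigma^2>s/8 .$$

But part a) bounds this by $C\alpha^2\Gamma\le s/20$, a contradiction. ∎
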